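# On the Onset of Overfitting in Online Algorithms That *Resample* Their Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms are often run by drawing with replacement from a fixed set of $m$ examples. Online to batch conversion then controls the training objective, but not the risk. We ask how the risk depends on the number $k$ of passes when the loss is Lipschitz and strongly convex. For any online algorithm, we give a high probability conversion whose price is the inverse of the fraction of examples not yet drawn. For averaged stochastic gradient descent, we determine the worst case expected excess risk up to constant factors for every $k\ge1$. Its overfitting term is $e^k/(k^2m)$ until $k=\frac12\ln m$, which is half the time needed to see all the data. We obtain a corresponding result for convex losses and a constant step size.

## 1 Introduction

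There are two common ways to train a predictor with an online algorithm. One is to give it a new example in every round. The other, used by PEGASOS [Shalev-Shwartz et al., 2007], is to fix a training set of $m$ examples and draw from it at random for as many rounds $T$ as one can afford.

Kakade and Tewari [2008] analyze both with a single theorem. For Lipschitz and strongly convex losses, it turns $O(\ln T)$ regret into a high probability $O(\ln T/T)$ bound on the suboptimality of the average iterate $\bar w$. With new examples, the objective in that bound is the risk $F$. With resampled examples, it is the training objective $\hat F$. This leaves a third question: *what is the risk of $\bar w$ when the examples are resampled?*

The exact minimizer of $\hat F$ has expected excess risk $O(1/m)$ [Shalev-Shwartz et al., 2009], so one might guess that the answer is $O(\ln T/T+1/m)$. We show that there is a third term, and we determine it. Let $k=T/m\geq1$ be the number of passes. Run stochastic gradient descent (SGD) with the PEGASOS step size $1/(\nu t)$ on $L$-Lipschitz, $\nu$-strongly convex losses. The worst case expected excess risk of $\bar w$ is, up to absolute constants,

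$$\frac{L^2}{\nu}\left(\frac{\ln T}{T}+\frac1m+\Gamma\right),\qquad
\Gamma=\begin{cases}\dfrac{e^k}{k^2m}, & k\le\frac12\ln m,\\[2ex]
\dfrac{(1+k-\frac12\ln m)^{3/2}}{k^2\sqrt m}, & k\ge\frac12\ln m .\end{cases}\tag{1}$$

Thus overfitting sets in exponentially, at the rate at which unseen examples disappear. The exponential phase ends when about $\sqrt m$ examples remain unseen.

Earlier work covers the two ends of this curve, mostly for convex losses and a constant step $\eta$. For $T=m$, Koren et al. [2022] show that a weighted average of the iterates attains the optimal rate $m^{-1/2}$. Our Theorem 1 is a fast rate, high probability counterpart of their result. Stability arguments bound the generalization gap by $O(\eta\sqrt T+\eta T/m)$ [Bassily et al., 2020], and the first term disappears for smooth losses and small steps [Hardt et al., 2016]. Following the lower bounds of Amir et al. [2021] for full batch gradient descent, Vansover-Hager et al. [2025] show that SGD attains $\eta\sqrt T$. Without replacement, this happens in the second pass. With replacement, their construction waits for order $m\ln m$ rounds, until every example has been drawn. We know of no matching bounds between $m$ and $m\ln m$ rounds, with or without strong convexity.

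Our main tool is the Doob martingale of an iterate, obtained by revealing the examples in the order in which they are first drawn. At each level of this martingale, the examples not yet revealed act as a validation set (Lemma 2). This gives the upper bound (Theorem 3), which Theorem 4 matches. Section 4 derives (1) and its analogue for convex losses.

## 2 Setting

Let $S$ be a compact convex subset of a finite dimensional normed space, and let $f(w;z)$ be a bounded measurable loss. We use the assumption of Kakade and Tewari [2008].

**Assumption LIST.** For every $z$, the function $f(\cdot;z)$ is $L$-Lipschitz and $\nu$-strongly convex on $S$.

The training examples $Z_1,\dots,Z_m$ are i.i.d. copies of $Z$. Put

$$F(w)=\mathbb E f(w;Z),\qquad \hat F(w)=\frac1m\sum_{i=1}^m f(w;Z_i),\qquad w^\star\in\arg\min_S F .$$

The indices $I_1,I_2,\dots$ are uniform on $\{1,\dots,m\}$, independent of each other and of the examples. In round $t$, the algorithm chooses $w_t\in S$ as a function of the past and then receives $X_t=Z_{I_t}$. Define

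$$\mathrm{Reg}_T=\sum_{t=1}^T f(w_t;X_t)-\min_{w\in S}\sum_{t=1}^T f(w;X_t),\qquad \bar w=\frac1T\sum_{t=1}^T w_t,\qquad k=\frac Tm .$$

Let $N_t$ be the number of distinct indices among $I_1,\dots,I_t$. Then $p_t=1-N_{t-1}/m$ is the fraction of the training set unseen before round $t$. List the examples in order of first appearance as $Z_{(1)},\dots,Z_{(m)}$. These are again i.i.d. and independent of the indices. Write $\mathbb E_{t-1}$ for expectation given $(I_s,X_s)_{s<t}$. For any point $x$ determined by this past,

$$\mathbb E_{t-1}f(x;X_t)=p_tF(x)+\frac1m\sum_{i\le N_{t-1}}f(x;Z_{(i)})=\mathbb E_{t-1}\hat F(x).\tag{2}$$

Except in Theorem 1, the norm is Euclidean and $g(w;z)$ is a measurable choice of subgradient with norm at most $L$. SGD starts from a fixed $w_1$ and sets

$$w_{t+1}=\Pi_S\big(w_t-\eta_t\,g(w_t;X_t)\big),$$

where $\Pi_S$ is the projection onto $S$. We treat two schedules together. The first is $\eta_t=1/(\nu t)$. The second is a constant step, for which the upper bounds need only convexity and we take $\nu=0$. For $T\ge m\ge2$, define

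$$T_0=\tfrac12m\ln m,\qquad D=m+(T-T_0)_+,\qquad \rho=\min\{e^k,\sqrt D\},$$

$$\mathcal E=\sum_{t=1}^T\eta_t+\frac{\eta_TT^2}{m}+\eta_T\,\rho D .$$

Note that $\rho=e^k$ if $T\le T_0$, and $\rho=\sqrt D$ otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which we do not optimize.

Replacing $f(w;z)$ by $a^2f(w/a;z)$ on $aS$ preserves $\nu$. With the same step sizes, it multiplies $L$ and the iterates by $a$, and excess risks by $a^2$. We may therefore normalize $L$ in the proofs.

## 3 Online to Batch Conversion under Resampling

We begin with what regret alone guarantees.

**Theorem 1.** *Assume LIST with $\nu>0$, in any norm. For any online algorithm, with probability at least $1-2\delta$,*

$$\sum_{t=1}^Tp_t\big(F(w_t)-F(w^\star)\big)\le 2\,\mathrm{Reg}_T+(3k+8)\frac{L^2}{\nu}\ln\frac{em}{\delta}.$$

*If $p_T>0$, it follows that $F(\bar w)-F(w^\star)$ is at most the right side divided by $p_TT$.*

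Since $p_T\approx e^{-k}$, the fast rate survives any fixed number of passes. To find the exact rate of SGD we need a finer argument. Let $\mathcal G_n$ be generated by all the indices and by $Z_{(1)},\dots,Z_{(n)}$, and put

$$w_t^n=\mathbb E[w_t\mid\mathcal G_n],\qquad 0\le n\le m .$$

This point is obtained from $w_t$ by integrating out the examples $Z_{(i)}$ with $i>n$. It lies in $S$ and is determined by the past of round $t$. It equals $w_t$ when $N_t\le n$. Define

$$A_n(t)=\mathbb E\big[\hat F(w_t)-\hat F(w_t^n)\big],\qquad V_n(t)=\mathbb E\|w_t-w_t^n\|^2,\qquad q_n(t)=\mathrm{Prob}(N_t>n).$$

The next lemma says that an increase in risk along the martingale must show up in the training objective, in proportion to the number of examples still hidden.

**Lemma 2.** *For $0\le n\le n'\le m$,*

$$(m-n')\,\mathbb E\big[F(w_t^{n'})-F(w_t^n)\big]\le mA_n(t)+L\sqrt{(m-n)\,q_n(t)V_n(t)}.$$

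Applying the lemma on a geometric grid of levels gives our main upper bound.

**Theorem 3.** *Let $T\ge m\ge2$. With either schedule, SGD satisfies*

$$\sum_{t=1}^T\mathbb E\big[F(w_t)-\hat F(w_t)\big]\le CL^2\mathcal E$$

*for an absolute constant $C$. Consequently,*

$$\mathbb EF(\bar w)-F(w^\star)\le\frac{\mathbb E\,\mathrm{Reg}_T+CL^2\mathcal E}{T}.$$

Every term of $\mathcal E$ is necessary.

**Theorem 4.** *Let $T\ge m\ge2$ and $L>0$, and fix either schedule. There is a problem in dimension $O(mT)$, satisfying LIST with $\nu=1/(\eta_TT)$, on which SGD has*

$$\mathbb EF(\bar w)-F(w^\star)\gtrsim L^2\mathcal E/T .$$

*Its losses are differentiable at $w_1,\dots,w_T$, so SGD uses ordinary gradients.*

### 3.1 Proofs of the Upper Bounds

*Proof of Theorem 1.* Rescale the norm and the loss so that $L=\nu=1$. Then $F(w)-F(w^\star)\ge\frac12\|w-w^\star\|^2$, and Hoeffding's lemma gives

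$$\mathbb E\exp\big(f(w^\star;Z)-f(w;Z)\big)\le1\qquad\text{for all }w\in S.$$

Let $u_1,u_2,\dots$ be the iterates of follow-the-leader on $Z_{(1)},Z_{(2)},\dots$. Its regret after $n$ examples is at most $(1+\ln n)/2$ [Kakade and Shalev-Shwartz, 2008]. The process $\exp\sum_{i\le n}(f(w^\star;Z_{(i)})-f(u_i;Z_{(i)}))$ is a nonnegative supermartingale, so it stays below $1/\delta$ with probability at least $1-\delta$. On that event, for all $n\le m$ and $w\in S$,

$$\sum_{i\le n}\big(f(w;Z_{(i)})-f(w^\star;Z_{(i)})\big)\ge-W,\qquad W=\ln(em/\delta).$$

Let $G_t(w)=\mathbb E_{t-1}[f(w;X_t)-f(w^\star;X_t)]$. By (2), on the same event,

$$G_t(w)\ge p_t\big(F(w)-F(w^\star)\big)-W/m\ge -W/m.\tag{3}$$

The function $G_t$ is $1$-strongly convex and vanishes at $w^\star$. Following Lemma 1 of Kakade and Tewari [2008], we evaluate it at the midpoint of $w_t$ and $w^\star$. With (3), this gives

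$$\|w_t-w^\star\|^2\le4G_t(w_t)+8W/m.$$

Next apply Hoeffding's lemma in each round with parameter $1/4$, and then Markov's inequality. With probability at least $1-\delta$,

$$\sum_tG_t(w_t)-\mathrm{Reg}_T\le\frac18\sum_t\|w_t-w^\star\|^2+4\ln\frac1\delta .$$

The last two displays yield $\sum_tG_t(w_t)\le2\,\mathrm{Reg}_T+2kW+8\ln(1/\delta)$. The first inequality in (3) now proves the main claim. The claim about $\bar w$ follows from convexity and $p_t\ge p_T$. $\square$

*Proof of Lemma 2.* Write $x=w_t^n$, $y=w_t^{n'}$ and $w=w_t$. Write $f_i$ and $g_i$ for the loss and subgradient at $Z_{(i)}$. Conditional Jensen and the subgradient inequality give

$$\mathbb E[f_i(w)-f_i(x)]\ge\begin{cases}0,& i\le n,\\ \mathbb E\langle g_i(x),y-x\rangle,& n<i\le n',\\ \mathbb E[F(y)-F(x)]+\mathbb E\langle g_i(y),w-y\rangle,& i>n'.\end{cases}$$

The last case uses the independence of $Z_{(i)}$ from $\mathcal G_{n'}$. Summed over $i$, the left sides equal $mA_n(t)$.

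Since $\mathbb E[y-x\mid\mathcal G_n]=0$, we may center the vectors $g_i(x)$ at their conditional means. Given $\mathcal G_n$, they are independent with variance at most $L^2$. Also, $x=y=w$ outside the event $\{N_t>n\}$, which belongs to $\mathcal G_0$. Hence the inner products in the second case sum to at least

$$-L\sqrt{(n'-n)\,q_n(t)\,\mathbb E\|y-x\|^2}.$$

In the same way, those in the third case sum to at least $-L\sqrt{(m-n')\,q_n(t)\,\mathbb E\|w-y\|^2}$. Martingale increments are orthogonal, so $\mathbb E\|y-x\|^2+\mathbb E\|w-y\|^2=V_n(t)$. The Cauchy–Schwarz inequality completes the proof. $\square$

For the rest of this subsection, $L=1$. The SGD update enters through the following recursion. Its last term vanishes until more than $n$ examples can have been seen.

**Lemma 5.** $V_n(t+1)\le(1-\nu\eta_t)V_n(t)-2\eta_tA_n(t)+\eta_t^2q_n(t)$.

*Proof.* Let $g_t=g(w_t;X_t)$ and $\bar g=\mathbb E[g_t\mid\mathcal G_n]$. The point $\Pi_S(w_t^n-\eta_t\bar g)$ is $\mathcal G_n$-measurable, and the conditional mean minimizes mean squared distance. Since projection is nonexpansive,

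$$V_n(t+1)\le\mathbb E\|w_t-w_t^n-\eta_t(g_t-\bar g)\|^2=V_n(t)-2\eta_t\mathbb E\langle g_t,w_t-w_t^n\rangle+\eta_t^2\mathbb E\|g_t-\bar g\|^2 .$$

By strong convexity and (2), the expected inner product is at least $A_n(t)+\frac\nu2V_n(t)$. The conditional variance of $g_t$ is at most $1$, and it is zero when $N_t\le n$. $\square$

We also need two routine estimates, which are proved in the appendix. Put

$$H_n=\sum_{t\le T}\eta_tq_n(t),\qquad K_n=\sum_{t\le T}\sqrt{\eta_tq_n(t)},\qquad J=\lceil\log_2\sqrt m\rceil,\qquad n_j=m-\lceil m2^{-j}\rceil .$$

For $0\le j\le J$ we have $m2^{-j}\le m-n_j\le3m2^{-j}$.

**Lemma 6.** *If $m\le T\le m\ln m$, then*

$$\sum_{j<J}\Big(2^jH_{n_j}+\frac{K_{n_j}^2}{m}\Big)+K_{n_J}\sqrt{H_{n_J}}+\frac{K_{n_J}^2}{m^{3/4}}\lesssim\mathcal E .$$

**Lemma 7.** *For all $T$, $\ \sum_{t\le T}\mathbb E[F(w_t)-\hat F(w_t)]\lesssim\eta_T(T^{3/2}+T^2/m)$.*

*Proof of Theorem 3.* If $T>m\ln m$, then $\rho D\ge(T/2)^{3/2}$ and Lemma 7 gives the first claim. So let $T\le m\ln m$.

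Both schedules satisfy $1/\eta_t-\nu=1/\eta_{t-1}$ for $t\geq2$, and $V_n(1)=0$. Dividing Lemma 5 by $\eta_t$ and telescoping gives

$$\frac{V_n(\tau+1)}{\eta_\tau}+2\sum_{t\le\tau}A_n(t)\le H_n\qquad(\tau\le T).\tag{4}$$

Lemma 2 with $n'=m$ gives

$$-A_n(t)\le\frac{\sqrt{m-n}}{m}\sqrt{q_n(t)V_n(t)}.\tag{5}$$

Let $R_n=\sum_{t\le T}\sqrt{q_n(t)V_n(t)}$. By (4), (5) and $\eta_{t-1}\le2\eta_t$, we have $V_n(t)\le2\eta_t(H_n+2\sqrt{m-n}\,R_n/m)$ for $t\le T$. Substituting this into the definition of $R_n$ and solving the resulting quadratic inequality,

$$R_n\le K_n\sqrt{2H_n}+4\sqrt{m-n}\,K_n^2/m .\tag{6}$$

The point $w_t^0$ is independent of the examples, so $\mathbb EF(w_t^0)=\mathbb E\hat F(w_t^0)$. Since $n_0=0$,

$$\mathbb E[F(w_t)-\hat F(w_t)]=\mathbb E[F(w_t)-F(w_t^{n_J})]+\sum_{j<J}\mathbb E[F(w_t^{n_{j+1}})-F(w_t^{n_j})]-A_0(t).$$

By the Lipschitz property, the first term is at most $\sqrt{q_{n_J}(t)V_{n_J}(t)}$. Bound the middle terms by Lemma 2 and the last by (5). Then sum over $t$, using $\sum_tA_n(t)\le H_n/2$ from (4):

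$$\sum_t\mathbb E[F(w_t)-\hat F(w_t)]\lesssim R_{n_J}+\sum_{j<J}\Big(2^jH_{n_j}+\frac{R_{n_j}}{\sqrt{m-n_j}}\Big).$$

By (6) and the AM–GM inequality, $R_{n_j}/\sqrt{m-n_j}\lesssim2^jH_{n_j}+K_{n_j}^2/m$. By (6) and $m-n_J\le3\sqrt m$, we have $R_{n_J}\lesssim K_{n_J}\sqrt{H_{n_J}}+m^{-3/4}K_{n_J}^2$. Lemma 6 now gives the first claim.

The second claim follows from convexity and $\sum_t(\mathbb E\hat F(w_t)-F(w^\star))\le\mathbb E\,\mathrm{Reg}_T$. $\square$

### 3.2 Proof of the Lower Bound

Several ingredients of the construction are borrowed. Losses indexed by random sets of directions come from Shalev-Shwartz et al. [2009] and Feldman [2016]. Bassily et al. [2020] and Amir et al. [2021] use nonsmoothness to take steps in orthogonal directions. Storing the sample in the iterate is used by Schliserman et al. [2025], Livni [2024] and Vansover-Hager et al. [2025]. Realizing prescribed gradients by convex interpolation also appears in this line of work.

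The new difficulty is that some training examples are still unseen when the bad direction is chosen, and they push the iterate back. Suppose they form a fraction $p$ of the data. In $\ell$ rounds, orthogonal steps move the iterate a distance $\eta\sqrt\ell$, while these examples undo $\eta p\ell$. This allows $\ell\approx p^{-2}$. We reuse the same $\ell$ directions cyclically, so that the displacement survives averaging.

*Proof of Theorem 4.* It suffices to match each term of $\mathcal E$ by a separate problem whose Lipschitz constant is at most $6$. Put $\eta=\eta_T$ and $\nu=1/(\eta T)$, so that $1/T\le\nu\eta_t\le1$. In all three problems, $w_1=0$.

**The first term.** Take $S=[0,\eta_1]$ and $f(w;z)=\frac\nu2w^2+zw$. Let $Z=-1$ with probability $1/4$ and $Z=1$ otherwise. Then $F(w)-F(w^\star)\ge w/2$, and $w_{t+1}\ge\eta_t$ whenever $X_t=-1$. The expected excess risk is therefore at least $\frac1{8T}\sum_{t<T}\eta_t\ge\frac1{16T}\sum_{t\le T}\eta_t$.

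**The second term.** Take $S=[-1/\nu,1/\nu]$ and $f(w;z)=\frac\nu2w^2-zw$, with $Z$ a uniform sign. The projection is never active. Given the training set, with mean $\bar Z$, the expectation of $\bar w$ is $\beta\bar Z/\nu$, where

$$\beta=\frac1T\sum_{t\le T}\Big(1-\prod_{j<t}(1-\nu\eta_j)\Big)\ge(1-1/T)^T\ge\frac14 .$$

By Jensen's inequality, the expected excess risk is at least $1/(32\nu m)=\eta T/(32m)$.

**The third term.** Since $D\le2T$, the first problem also covers this term when $\rho$ is bounded. So assume that $\rho$ exceeds a large absolute constant. Put

$$\ell=\lfloor(\rho/16)^2\rfloor,\qquad s=T-\lfloor D/4\rfloor,\qquad\lambda=3\nu/2 .$$

Then $\ell\le D/256\le T/128$ and $s\ge T/2$. In particular, $\eta\le\eta_t\le2\eta$ for $s<t\le T$. We also have

$$e^{-s/m}\le2/\rho .\tag{7}$$

For $T\le T_0$, this follows from $s\ge T-m/4$. For $T>T_0$, put $y=D/m\ge1$. Then $\rho e^{-s/m}\le\sqrt y\,e^{1-3y/4}\le e^{1/4}$.

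*Step 1: an auxiliary loss.* Choose a set $\mathcal U$ of $2^{m+1}$ unit vectors in $\mathbb R^{d_0}$, with $d_0=O(m)$, whose pairwise inner products are at most $1/2$ in absolute value. Normalized random sign vectors have this property with positive probability. An example $Z$ is a uniformly random subset of $\mathcal U$.

Let $\Lambda=\{(\alpha,\xi)\in\mathbb R\times\mathbb R^{d_0}:\|\xi\|\le\alpha\}$, which is a self-dual cone. For $u\in\mathcal U$, define

$$a_u^\pm=(1,\pm u)/\sqrt2,\qquad b_u=a_u^+-3a_u^-,\qquad c=a_u^++a_u^-=(\sqrt2,0).$$

The vectors $a_u^\pm$ are orthonormal and lie in $\Lambda$. By self-duality, $\Pi_\Lambda(\alpha a_u^++\beta a_u^-)=\alpha_+a_u^++\beta_+a_u^-$. Moreover,

$$\langle b_{u'},a_u^\pm\rangle=-1\pm2\langle u',u\rangle\le0\qquad(u'\ne u).\tag{8}$$

A point $w$ of the cone $\mathcal C=\mathbb R_+^T\times\Lambda^\ell$ consists of $T$ *memory coordinates* and $\ell$ *slots*. Let $\sigma(w)$ be the sum of its slots, and set

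$$\phi(w;z)=\frac\lambda2\|w\|^2+\frac4\ell\langle c,\sigma(w)\rangle+\frac1{\sqrt\ell}\max\Big\{0,\ \max_{u\in z}\langle b_u,\sigma(w)\rangle\Big\}.$$

All three terms are nonnegative on $\mathcal C$ and vanish at $0$.

*Step 2: a trajectory.* Assign distinct codes in $(0,1/T]$ to the subsets of $\mathcal U$. Consider any sequence of subsets $X_1,\dots,X_T$. Let $u$ be the first element of $\mathcal U$, in a fixed order, that belongs to none of $X_1,\dots,X_s$. Call round $t$ *active* if $t>s$ and such a $u$ exists. We use two further quantities:

- The indicator $\chi_t$ is $1$ if round $t$ is active, $u\in X_t$ and $\langle b_u,\sigma(w_t)\rangle>0$. Otherwise it is $0$.
- The *push* $\pi_t\in\mathcal C$ has the code of $X_t$ in memory coordinate $t$. In an active round, it also has $a_u^+$ in the slot $i\equiv t\pmod\ell$. Its other entries are zero.

Define

$$g_t=\lambda w_t+(0;\gamma_t,\dots,\gamma_t)-\pi_t,\qquad\gamma_t=\frac4\ell c+\frac{\chi_t}{\sqrt\ell}b_u,\qquad w_{t+1}=\Pi_{\mathcal C}(w_t-\eta_tg_t).$$

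The slots stay zero until the first active round. After that, slot $i$ of $w_t$ equals $r_{t,i}a_u^++h_ta_u^-$, where

$$\begin{aligned}r_{t+1,i}&=\Big[(1-\lambda\eta_t)r_{t,i}+\eta_t\big(\mathbf 1\{i\equiv t\}-4/\ell-\chi_t/\sqrt\ell\big)\Big]_+,\\ h_{t+1}&=\Big[(1-\lambda\eta_t)h_t+\eta_t\big(3\chi_t/\sqrt\ell-4/\ell\big)\Big]_+ .\end{aligned}\tag{9}$$

A push raises $r_{t,i}$ from zero to at most $2\eta$. In each of the next $\ell-1$ rounds, it falls by at least $4\eta/\ell$ or reaches zero. It is therefore zero again when its next push arrives. Memory coordinate $t$ of $w_t$ is also zero, so $\langle\pi_t,w_t\rangle=0$.

It follows that $\langle\pi_t,w-w_t\rangle\ge0$ for all $w\in\mathcal C$. By (8), $g_t+\pi_t$ is a subgradient of $\phi(\cdot;X_t)$ at $w_t$. Hence

$$\phi(w;X_t)\ge\phi(w_t;X_t)+\langle g_t,w-w_t\rangle+\tfrac\lambda2\|w-w_t\|^2\qquad(w\in\mathcal C).\tag{10}$$

We also bound the size of the iterates. The variable $h_t$ increases only when $\chi_t=1$, which requires $3\ell h_t<\sum_ir_{t,i}\le2\eta\ell$. It then increases by at most $6\eta/\sqrt\ell$, so $h_t\le2\eta$ throughout. Each memory coordinate is at most $\eta_1/T\le\eta$. Altogether, $\|w_t\|\le2\eta\sqrt T$.

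*Step 3: realizing the trajectory by SGD.* Since $\lambda\eta_t<1$ for $t\ge2$, exactly the first $t-1$ memory coordinates of $w_t$ are positive. They are known multiples of the codes of $X_1,\dots,X_{t-1}$. Thus $w_t$ determines $t$ and the history, and $g_t$ is a function $g(w_t;X_t)$.

Let $\mathcal P$ be the finite set of all possible iterates $w_1,\dots,w_T$ and averages $\bar w$. At points $x\in\mathcal P$ that are not iterates, let $g(x;z)$ be any subgradient of $\phi(\cdot;z)$. Put $S=\mathrm{conv}\,\mathcal P\subset\mathcal C$ and

$$f(w;z)=\max_{x\in\mathcal P}\Big\{\phi(x;z)+\langle g(x;z),w-x\rangle+\tfrac\nu2\|w-x\|^2\Big\}.$$

This loss is $\nu$-strongly convex. Its subgradients on $S$ have norm at most $\sqrt{10}+\sqrt2+O(\ell^{-1/2})\le6$. Since $\nu<\lambda$, inequality (10), which holds at every point of $\mathcal P$, shows that the only piece active at $x\in\mathcal P$ is the one indexed by $x$. Therefore $f(x;z)=\phi(x;z)$ and $\nabla f(x;z)=g(x;z)$ on $\mathcal P$.

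A projection onto $\mathcal C$ that lands in $S$ is also the projection onto $S$. So SGD on $f$ follows the trajectory of Step 2.

*Step 4: the risk.* The vector $u$ fails to exist with probability at most $(1-2^{-m})^{2^{m+1}}\le e^{-2}$. By (7) and Markov's inequality, $p_{s+1}>8/\rho$ has probability at most $1/4$. With probability at least $1/2$, neither happens. We condition on this event, which is determined by the first $s$ rounds.

The event $\chi_t=1$ requires an index that was not drawn in those rounds. Hence $\mathbb E_{t-1}\chi_t\le8/\rho\le1/(2\sqrt\ell)$. By (9), the expected amount subtracted from $r_{t,i}$ in one round is at most

$$\frac{6\eta}T+2\eta\Big(\frac4\ell+\frac1{2\ell}\Big)\le\frac{10\eta}{\ell}.$$

A slot pushed in the preceding $\ell/20$ rounds therefore has $\mathbb Er_{t,i}\ge\eta/2$. This gives

$$\mathbb E\sum_ir_{t,i}\ge\eta\ell/50\qquad(s+\ell<t\le T).$$

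Next, $h_{t+1}\le[h_t+\eta\zeta_t]_+$ with $\zeta_t=6\chi_t/\sqrt\ell-4/\ell$. Here $\mathbb E_{t-1}\zeta_t\le-1/\ell$ and $\mathbb E_{t-1}\zeta_t^2\le20\ell^{-3/2}$. Squaring,

$$\mathbb Eh_{t+1}^2\le\mathbb Eh_t^2-\frac{2\eta}{\ell}\mathbb Eh_t+\frac{20\eta^2}{\ell^{3/2}}.$$

Summing over $s<t\le T$ gives $\sum_t\mathbb Eh_t\le10\eta(T-s)/\sqrt\ell$. Since $\langle b_u,\sigma(w_t)\rangle=\sum_ir_{t,i}-3\ell h_t$ and $T-s\ge2\ell$,

$$\mathbb E\langle b_u,\sigma(\bar w)\rangle\ge\frac{T-s}{T}\,\eta\Big(\frac\ell{100}-30\sqrt\ell\Big)\gtrsim\frac{\eta\ell D}{T}.$$

A new example contains $u$ with probability $1/2$, and $\bar w\in\mathcal P$. Thus $F(\bar w)\ge\langle b_u,\sigma(\bar w)\rangle/(2\sqrt\ell)$, while $F(w^\star)\le F(0)=0$. The conditional expected excess risk is at least of order $\eta\sqrt\ell D/T\asymp\eta\rho D/T$. Outside the conditioning event the excess risk is nonnegative, which completes the proof. $\square$

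## 4 Applications

### 4.1 The Learning Curve of the PEGASOS Update

With $\eta_t=1/(\nu t)$, SGD has regret at most $L^2(1+\ln T)/(2\nu)$ on every sequence [Hazan et al., 2006]. Also, $\rho D/T^2=\Gamma$. Theorems 3 and 4 therefore give the following.

**Corollary 8.** *Let $T\ge m\ge2$ and $\eta_t=1/(\nu t)$. Over all Euclidean problems satisfying LIST,*

$$\sup\big(\mathbb EF(\bar w)-F(w^\star)\big)\asymp\frac{L^2}{\nu}\Big(\frac{\ln T}{T}+\frac1m+\Gamma\Big),$$

*where $\Gamma$ is defined in (1).*

For large $m$, this curve descends twice. The table gives its order in units of $L^2/\nu$.

| Passes $k$ | Worst case excess risk |
|---|---|
| $1$ | $\ln m/m$ |
| $\ln\ln m$ | $\ln m/(m\ln\ln m)$ |
| $\alpha\ln m$, for fixed $0<\alpha\le\frac12$ | $m^{\alpha-1}/\ln^2m$ |
| $\ln m\le k\le m$ | $1/\sqrt{km}$ |
| $k\ge m$ | $1/m$ |

The guarantee available after $\ln\ln m$ passes is not regained until $T$ is of order $(m\ln\ln m/\ln m)^2$. The third row also shows that Theorem 1 is tight up to logarithmic factors for $k\le\frac12\ln m$.

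These are worst case statements over LIST. For the binary SVM, the excess risk is at most a constant times the training suboptimality, plus $O(L^2/(\nu m))$ [Sridharan et al., 2008], so the term $\Gamma$ does not arise. Our hard losses are a quadratic regularizer plus a maximum of many affine functions, the form that appears in max-margin structured prediction [Ratliff et al., 2007].

### 4.2 Convex Losses with a Constant Step

**Corollary 9.** *Let $2\le m\le T\le m^2$ and $\eta_t=1/\sqrt T$. Over all convex $1$-Lipschitz problems with $S$ inside the Euclidean unit ball,*

$$\sup\big(\mathbb EF(\bar w)-F(w^\star)\big)\asymp\begin{cases}\dfrac{e^k}{k^{3/2}\sqrt m},&k\le\frac12\ln m,\\[2ex]\Big(\dfrac{1+k-\frac12\ln m}{k}\Big)^{3/2},&k\ge\frac12\ln m .\end{cases}$$

*Proof.* The right side equals $\rho D/T^{3/2}$. If $k\le\ln m$, then $\rho D\ge me^{k/2}$. Otherwise $\rho D\ge(T/2)^{3/2}$. In both cases $T\le T^2/m\lesssim\rho D$, so $\mathcal E\asymp\rho D/\sqrt T$.

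The regret is $O(\sqrt T)$ [Zinkevich, 2003], and Theorem 3 gives the upper bound. The lower bound uses only the first and third problems in the proof of Theorem 4. After scaling by $a=1/6$, both are $1$-Lipschitz and lie in the unit ball. $\square$

At $k=1$, this is the rate $m^{-1/2}$ of Koren et al. [2022]. For $k\ge\ln m$, it is the constant excess risk exhibited by Vansover-Hager et al. [2025]. The corollary determines the transition between them.

## Appendix

*Proof of Lemma 6.* Put $\theta_t=\min\{e^{t/m},\sqrt m\}$ and $\Theta=\sum_{t\le T}\eta_t\theta_t$. Since $1\le k\le\ln m$,

$$k\le2\ln\theta_T,\qquad\sum_{t\le T}\theta_t\lesssim\theta_TD,\qquad\rho=\theta_T\sqrt{D/m}.\tag{11}$$

We first show that

$$\Theta\sqrt{D/m}\lesssim\mathcal E .\tag{12}$$

Both schedules satisfy $\eta_t\le\eta_TT/t$. For $t\le m$, we have $\theta_t\le e$. The rounds $m<t\le T/4$ contribute at most $\eta_Tmk^2\theta_T^{1/2}\lesssim\eta_Tm\theta_T$ to $\Theta$. For $t>T/4$, we have $\eta_t\le4\eta_T$. Therefore

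$$\Theta\lesssim\sum_t\eta_t+\eta_T\theta_TD.$$

If $T\le T_0$, then $D=m$ and (12) follows. If $T>T_0$, then $\sum_t\eta_t\le\eta_TT(1+\ln T)\lesssim\eta_Tm^{3/2}\le\eta_T\theta_TD$, and (12) follows from (11).

Next we bound $q_{n_j}$. The number $m-N_t$ of unseen examples has mean $\mu=m(1-1/m)^t\ge\frac12me^{-t/m}$. It is a sum of negatively associated indicators, so the Chernoff bound $\mathrm{Prob}(m-N_t\le\mu/2)\le e^{-\mu/8}$ holds [Dubhashi and Ranjan, 1998]. It follows that $\mathrm{Prob}(m-N_t<v)\lesssim(v/\mu)^2$ for every $v\ge1$. Hence

$$q_{n_j}(t)\lesssim\min\{1,4^{-j}e^{2t/m}\}.$$

This gives

$$\sum_{j\le J}2^jq_{n_j}(t)\lesssim\theta_t,\qquad\sum_{j\le J}q_{n_j}(T)\lesssim k,\qquad q_{n_J}(t)\lesssim\theta_t^2/m .$$

Finally, $q_n(t)$ increases with $t$, so $K_n^2\le q_n(T)(\sum_t\sqrt{\eta_t})^2\le4\eta_TT^2q_n(T)$. The four terms of the lemma now satisfy

$$\begin{aligned}
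\sum_{j<J}2^jH_{n_j}&\lesssim\Theta,\\
\sum_{j<J}K_{n_j}^2/m&\lesssim\eta_Tmk^3\lesssim\eta_Tm\theta_T,\\
K_{n_J}\sqrt{H_{n_J}}&\lesssim\sqrt{\frac{\Theta\sum_t\theta_t}{m}}\sqrt{\frac{\theta_T\Theta}{m}}\lesssim\Theta\sqrt{D/m},\\
m^{-3/4}K_{n_J}^2&\lesssim\eta_Tmk^2\theta_T^2m^{-3/4}\le\eta_Tmk^2\theta_T^{1/2}\lesssim\eta_Tm\theta_T .
\end{aligned}$$

The third line uses the Cauchy–Schwarz inequality. Each right side is $\lesssim\mathcal E$ by (11) and (12). $\square$

*Proof of Lemma 7.* We follow the stability argument of Bassily et al. [2020]. Let $w_t'$ be the iterates obtained with the same indices after replacing $Z_i$ by an independent copy. Put $e_t=\mathbb E\|w_t-w_t'\|^2$. Then

$$\mathbb E[F(w_t)-f(w_t;Z_i)]=\mathbb E[f(w_t';Z_i)-f(w_t;Z_i)]\le\sqrt{e_t}.$$

By strong convexity, the subgradients of the two runs satisfy

$$\langle g_t-g_t',w_t-w_t'\rangle\ge\nu\|w_t-w_t'\|^2-2\|w_t-w_t'\|\,\mathbf 1\{I_t=i\}.$$

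With $B=4+8T/m^2$, this gives

$$e_{t+1}\le(1-2\nu\eta_t)e_t+\frac{4\eta_t\sqrt{e_t}}{m}+4\eta_t^2\le\Big(1-2\nu\eta_t+\frac1{2t}\Big)e_t+B\eta_t^2 .$$

Since $e_1=0$, induction yields $e_t\le2B\eta_t^2t$ for both schedules. Average over $i$ and sum over $t$, using $\sum_t\eta_t\sqrt t\le2\eta_TT^{3/2}$. $\square$
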